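# Approximating Wasserstein Barycenters of Well-Conditioned Gaussian Mixtures in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter of $k$ probability measures minimizes a weighted sum of squared type-2 Wasserstein distances to them. In high dimension, approximation schemes are known for finitely supported inputs and for single Gaussians. For Gaussian mixtures, the usual practice is to replace the distance by a surrogate that matches whole components. We treat the original problem. Suppose that each input has at most $n$ components in $\mathbb R^d$, all covariance eigenvalues lie in $[\sigma^2/\kappa,\sigma^2]$, and the set of means has diameter $R$. For every $\alpha\in(0,1]$, our randomized algorithm constructs a sampler for a measure with objective value at most $(1+\alpha)v^*+\alpha\sigma^2$, where $v^*$ is the optimum over all measures. It uses $(nk)^{\mathrm{poly}(\kappa/\alpha)}\,\mathrm{poly}(d,R/\sigma)$ real-arithmetic operations and requires no separation between components. The case $k=2$ estimates the squared Wasserstein distance between two mixtures with the same type of guarantee, which to our knowledge is also new.

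## 1 Introduction

Let $\mathbb P_1,\dots,\mathbb P_k$ be probability measures on $\mathbb R^d$, with $k\ge2$, and let $\lambda$ be a probability vector. Write $W_2^2(\mathbb P,\mathbb Q)$ for the least value of $\mathbb E\|X-Y\|^2$ over all couplings of $X\sim\mathbb P$ and $Y\sim\mathbb Q$. The Wasserstein barycenter problem is

$$
v^*=\min_{\mathbb P\in\mathcal P_2(\mathbb R^d)}\ \sum_{i\in[k]}\lambda_iW_2^2(\mathbb P,\mathbb P_i). \tag{WB}
$$

We study inputs that are mixtures of at most $n$ Gaussians each. List all their components as $\gamma_j=\mathcal N(m_j,\Sigma_j)$, $j\in[N]$, where $k\le N\le nk$, and write $\mathbb P_i=\sum_j\hat p_{ij}\gamma_j$. We assume that

$$
(\sigma^2/\kappa)I\preceq\Sigma_j\preceq\sigma^2I,\qquad \|m_j-m_l\|\le R\qquad\text{for all }j,l\in[N]. \tag{1}
$$

For example, Gaussian kernel density estimates with a common bandwidth satisfy (1) with $\kappa=1$. The minimizer of (WB) need not be a Gaussian mixture.

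### 1.1 Literature review

Agueh and Carlier (2011) introduced (WB) and proved that it has a minimizer. For discrete inputs, the problem is polynomial-time solvable in fixed dimension and NP-hard in general (Altschuler and Boix-Adserà 2021, 2022). Our starting point is the polynomial-time approximation scheme of Wang and Xie (2025) for discrete inputs. They restrict the barycenter to a candidate support made of averages of a few atoms, so that dual separation decomposes across the inputs. They ask which other problems this reduction can serve. For single Gaussians, Chewi et al. (2020) and Altschuler et al. (2021) analyze gradient methods.

For mixtures, Chen et al. (2019) and Delon and Desolneux (2020) regard each input as a discrete measure on the set of Gaussians. Tanguy et al. (2025) and Piening and Beinert (2025) develop algorithms and variants for this surrogate. Its value can be far from the true one. Take $\mathbb P_1=\mathcal N(0,I_n)$ and $\mathbb P_2=\frac1n\sum_j\mathcal N(re_j,I_n)$ with $r^2=\frac12\log n$. The squared surrogate distance is $\frac12\log n$. However, $\chi^2(\mathbb P_2\|\mathbb P_1)\le n^{-1/2}$, so Talagrand's inequality gives $W_2^2(\mathbb P_1,\mathbb P_2)\le2n^{-1/2}$.

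When $\kappa=1$, the distance between two mixtures is the Gaussian-smoothed Wasserstein distance studied by Goldfeld and Greenewald (2020) and Nietert et al. (2021). We know of no earlier algorithm that approximates it to our accuracy in time polynomial in $n$, $d$ and $R/\sigma$.

Several of our tools are borrowed. Entropic barycenters and entropic marginal penalties appear in Benamou et al. (2015) and Chizat et al. (2018), and the link between entropic transport and deconvolution in Rigollet and Weed (2018). We use mirror descent under relative smoothness (Bauschke et al. 2017; Lu et al. 2018; Aubin-Frankowski et al. 2022). Evaluating an iterative method on a sampled neighborhood goes back to sparse sampling (Kearns et al. 2002) and to the simulation of local algorithms (Parnas and Ron 2007).

### 1.2 Summary of contributions

(i) Under (1), we estimate $v^*$ within $\alpha(v^*+\sigma^2)$ and construct a sampler for a barycenter of this accuracy. The randomized algorithm uses $(nk)^{\mathrm{poly}(\kappa/\alpha)}\mathrm{poly}(d,R/\sigma)$ operations (Theorem 4). The additive term does not grow with $n$, $k$ or $d$, although a single component has total variance at least $d\sigma^2/\kappa$.

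(ii) Under the same assumptions and time bound, we estimate the squared distance $W_2^2$ between two mixtures within $\alpha(W_2^2+\sigma^2)$ (Corollary 1).

(iii) We extend candidate-support reduction to overlapping components. Let $\sigma=1$ and regard $\alpha$ and $\kappa$ as constants. Gaussian candidates handle transport distances well above $\sqrt{\log N}$ (Theorem 1). At a shorter distance $w$, we remove variance $\eta\approx w/\sqrt{\log N}$ from the inputs and express the transport cost as a relative entropy. We minimize it on a random tree of degree $e^{O(w^2/\eta)}$, explored to depth $O(1/\eta)$ (Theorem 2). The explored part has $e^{O(w^2/\eta^2)}=N^{O(1)}$ vertices at every scale.

Section 2 collects Gaussian estimates and introduces a master linear program. Sections 3 and 4 construct its columns for long and short distances. Section 5 combines the scales, and Section 6 concludes.

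**Notation.** We rescale so that $\sigma=1$, and put $L=1+\log N$, $D=1+R+\sqrt d$ and $W_{jl}=W_2(\gamma_j,\gamma_l)\le D$. In particular, $v^*\le D^2$. We take $\varepsilon\le1/10$ to be a small absolute constant times $\alpha$, and set $\xi=\varepsilon^9$. Constants in $O(\cdot)$ are absolute. We identify measures with their densities. For finite measures of equal mass, $W_2^2$ is extended homogeneously and is then subadditive.

Arithmetic, exponentials, logarithms, and drawing a uniform or normal variable have unit cost, and eigendecompositions cost $\mathrm{poly}(d)$. The input is rational, and we suppress polynomial dependence on its encoding length. A quantity is *polynomial* if it is at most $N^{\mathrm{poly}(\kappa/\varepsilon)}\mathrm{poly}(d,D)$.

## 2 Preliminary results and approximation scheme

### 2.1 Gaussian estimates

Talagrand (1996) proved that a Gaussian $\gamma$ with covariance at most $sI$ satisfies

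$$
W_2^2(\mu,\gamma)\le2s\,\mathrm{KL}(\mu\|\gamma)\quad\text{for every probability measure }\mu. \tag{2}
$$

We use two consequences. The first is the conditioning argument of Marton (1986): if an event $F$ satisfies $\Pr[F,X\in\cdot\,]\le\gamma_j$ as measures, then

$$
W_2^2\big(\mathrm{law}(X\mid F),\gamma_j\big)\le2\log(1/\Pr[F]). \tag{3}
$$

For the second, apply (2) to $\mu\propto\sqrt{\gamma_j\gamma_l}$ against both $\gamma_j$ and $\gamma_l$. The triangle inequality then gives

$$
\textstyle\int\sqrt{\gamma_j\gamma_l}\le e^{-W_{jl}^2/8}. \tag{4}
$$

Identify $\mathcal N(m,\Sigma)$ with the pair $(m,\Sigma)$, using the Frobenius norm on $\Sigma$. Let $\mathcal G$ be the convex set of Gaussians with $I/\kappa\preceq\Sigma\preceq I$. Between Gaussians, $W_2^2$ is convex in these coordinates. It equals $\|m-m'\|^2+\min\|A-A'\|_F^2$, where the minimum is over $AA^\top=\Sigma$ and $A'A'^\top=\Sigma'$ (Bhatia et al. 2019). Consequently

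$$
\tfrac12\|\mu-\mu'\|\le W_2(\mu,\mu')\le\sqrt\kappa\,\|\mu-\mu'\|\qquad(\mu,\mu'\in\mathcal G). \tag{5}
$$

The lower bound uses $\Sigma-\Sigma'=A(A-A')^\top+(A-A')A'^\top$. The upper bound uses symmetric square roots, and it also holds on a neighborhood of $\mathcal G$.

For $0<\eta\le1/(2\kappa)$, let $\gamma_j^-=\mathcal N(m_j,\Sigma_j-\eta I)$. The map

$$
\Psi_j(x)=m_j+(I-\eta\Sigma_j^{-1})^{1/2}(x-m_j)
$$

is a 1-Lipschitz bijection that sends $\gamma_j$ to $\gamma_j^-$. To compare these maps, define

$$
\zeta_{jl}(x)=\sum_{r\ge1}(2\kappa)^{1-r}\big\|\Sigma_j^{-r}(x-m_j)-\Sigma_l^{-r}(x-m_l)\big\|,\qquad
\chi_{jl}=\Big(\frac{\zeta_{jl}}{52\kappa^2}-\sqrt L\Big)_+ .
$$

Call $(J,X)$ a *labelled sample* if $X\sim\gamma_j$ given $J=j$.

**Lemma 1.** *We have $\|\Psi_j(x)-\Psi_l(x)\|\le52\kappa^2\eta(\sqrt L+\chi_{jl}(x))$. Every coupling of two labelled samples $(J,X)$ and $(J',X')$ satisfies $\mathbb E\chi_{JJ'}(X)^2\le1+\mathbb E\|X-X'\|^2$.*

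*Proof.* The Taylor coefficients of $\sqrt{1-u}$ have modulus at most one. Hence $\|\Psi_j-\Psi_l\|\le\eta\zeta_{jl}$, which proves the first claim.

The matrix $\Sigma_j^{-r}-\Sigma_l^{-r}$ has operator norm at most $\kappa^r$ and Frobenius norm at most $r\kappa^{r+1}\|\Sigma_j-\Sigma_l\|_F$. Using (5) and $\sum_r(r+1)2^{1-r}=6$, we find that

$$
\zeta_{jl}\text{ is }2\kappa\text{-Lipschitz},\qquad \textstyle\int\zeta_{jl}\,d\gamma_j\le12\kappa^2W_{jl}. \tag{6}
$$

Gaussian concentration gives $\Pr[J=j,\ \zeta_{jl}(X)>12\kappa^2W_{jl}+\kappa u]\le e^{-u^2/8}$ for $u\ge0$.

Now let $F=\{J=j,\ J'=l,\ \|X-X'\|<W_{jl}-u\}$. Applying (3) to both conditional laws gives $u\le2\sqrt{2\log(1/\Pr[F])}$, so $\Pr[F]\le e^{-u^2/8}$. Therefore $\zeta_{JJ'}(X)\le13\kappa^2(\|X-X'\|+u)$, except with probability $2N^2e^{-u^2/8}$.

Taking $u=4\sqrt L+s$ shows that $\Pr[4\chi_{JJ'}(X)-\|X-X'\|>s]\le e^{-s^2/8}$. The positive part of this difference thus has second moment at most 8, and the second claim follows. ∎

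Let $Q_j$ be the law of $(x,y)$, where $x\sim\gamma_j^-$ and $y\sim\mathcal N(x,\eta I)$ given $x$. Its $y$-marginal is $\gamma_j$. Put $\bar Q=\frac1N\sum_jQ_j$ and

$$
\Theta_j(x,y)=Q_j(x\mid y)/\bar Q(x\mid y).
$$

The next lemma allows all components to share one small set of samples from $\bar Q(\cdot\mid y)$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/10]$ such that, with $\eta_1=c_0\kappa^{-4}$, every $\eta\le\eta_1$ satisfies*

$$
\mathbb E_{Q_j}\Theta_j^2\le e^{\eta L/\eta_1},\qquad \mathbb E_{Q_j}\Theta_j^{-4}\le e^{\eta L/\eta_1}.
$$

*Proof.* Let $\pi_l=\gamma_l/\sum_r\gamma_r$. Then $\bar Q(\cdot\mid y)=\sum_l\pi_l(y)Q_l(\cdot\mid y)$, where

$$
Q_l(\cdot\mid y)=\mathcal N\big(y-\eta\Sigma_l^{-1}(y-m_l),\ \eta\Xi_l\big),\qquad \Xi_l=I-\eta\Sigma_l^{-1}.
$$

Let $\delta$ be the difference of the conditional means for $j$ and $l$, so that $\|\delta\|\le\eta\zeta_{jl}(y)$. For $u\in[-2,4]$, the matrix $\Xi(u)=u\Xi_j+(1-u)\Xi_l$ is at least $I/2$. Gaussian integration gives

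$$
\log\int Q_j(x\mid y)^{1-u}Q_l(x\mid y)^u\,dx
=\frac{u(u-1)}{2\eta}\delta^\top\Xi(u)^{-1}\delta+\frac12\log\frac{(\det\Xi_j)^u(\det\Xi_l)^{1-u}}{\det\Xi(u)} .
$$

The last term vanishes at $u=0$ and $u=1$, and its second derivative is $O(\|\Xi_j-\Xi_l\|_F^2)=O(\eta^2\kappa^4W_{jl}^2)$. The right side is therefore at most $\eta U_l(y)$, where $U_l=C(\zeta_{jl}^2+\kappa^4W_{jl}^2)$ for an absolute constant $C$.

By (6) and Gaussian concentration, $\int e^{2\eta_1U_l}d\gamma_j\le4e^{W_{jl}^2/8}$ if $c_0$ is small enough. Since $\pi_l^2\le\sqrt{\gamma_l/\gamma_j}$, inequality (4) and Cauchy–Schwarz give $\sum_l\int\pi_le^{\eta_1U_l}d\gamma_j\le2N\le e^L$.

For $u\in\{-2,4\}$, convexity of $s\mapsto s^u$ followed by Jensen's inequality yields

$$
\mathbb E_{Q_j}\Theta_j^{-u}\le\sum_l\int\pi_le^{\eta U_l}d\gamma_j\le\Big(\sum_l\int\pi_le^{\eta_1U_l}d\gamma_j\Big)^{\eta/\eta_1}\le e^{\eta L/\eta_1}.\qquad∎
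$$

### 2.2 Packets and the master problem

Give each component $j$ a *direct slot* $j$ of weight $\omega_j=1$ and a *relay slot* $j^{\mathrm r}$ of weight $\omega_{j^{\mathrm r}}=1+1/\varepsilon$. Mass in a relay slot will be transported a second time. This lets one barycenter point be close to some inputs and far from others. Let $\mathcal J$ be the set of $2N$ slots. A slot inherits $\gamma_j$, $\Psi_j$ and the other data of its component.

A *packet* for the weights $\lambda$ consists of finite measures $\nu_{ij}$, for $i\in[k]$ and $j\in\mathcal J$, and a number $c$. Writing $b_{ij}$ for the mass of $\nu_{ij}$, we require that

$$
\nu:=\sum_j\nu_{ij}\ \text{ does not depend on }i,\qquad c\ge\sum_{i,j}\lambda_i\omega_jW_2^2(\nu_{ij},b_{ij}\gamma_j).
$$

Its *reduced cost* at prices $a\in\mathbb R^{[k]\times\mathcal J}$ is $c-\langle a,b\rangle$. Packets give two kinds of columns.

- A packet for $\lambda$ gives a *barycentric column* with vector $b$ and cost $c$.
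- A two-row packet for the weights $(\frac12,\frac12)$ gives a *transfer column* for any input $i$. Let $u_j$ and $u'_j$ be the total masses that its two rows assign to component $j$. The column has entries $-u_j$ at $(i,j^{\mathrm r})$ and $u'_j$ at $(i,j)$, and cost $4(1+\varepsilon)\lambda_ic$. By the triangle inequality, $W_2^2(\sum u_j\gamma_j,\sum u'_j\gamma_j)\le4c$.

Let $b^*$ equal $\hat p_{ij}$ on direct slots and zero on relay slots, and put $B=D^2/\varepsilon^2$. For finitely many columns $(b_h,c_h)$, the master problem and its dual are

$$
\min_{z\ge0}\ \sum_hz_hc_h+B\Big\|\sum_hz_hb_h-b^*\Big\|_1
=\max_{\|a\|_\infty\le B}\big\{\langle a,b^*\rangle:\ \langle a,b_h\rangle\le c_h\ \ \forall h\big\}. \tag{MP}
$$

**Lemma 3.** *Suppose that $z$ has value at most $V\le4D^2$ in (MP). Let $\nu=(V/B)\gamma_1+\sum_hz_h\nu_h$, where the sum is over barycentric columns. Then the normalization of $\nu$ has value at most $(1+O(\varepsilon))V$ in (WB).*

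*Proof.* The $\ell_1$ residual is at most $\delta=V/B\le4\varepsilon^2$. For each $i$, split $\delta\gamma_1$ among the relay slots so as to cover their deficits. This is a packet of cost at most $2\delta D^2/\varepsilon=2\varepsilon V$. Transfer every relay surplus to the direct slot of the same component, at no cost.

The relay entries now balance, and the direct entries form vectors $p_i'$ with $\|p_i'-\hat p_i\|_1\le3\delta$. Compose the two stages of the relayed transport, using $(r+s)^2\le(1+1/\varepsilon)r^2+(1+\varepsilon)s^2$. This gives

$$
\sum_i\lambda_iW_2^2\Big(\nu,\sum_jp'_{ij}\gamma_j\Big)\le(1+2\varepsilon)V .
$$

The mass of $\nu$ is within $3\delta$ of one. After normalization, $p_i'$ is within $6\delta$ of $\hat p_i$ in $\ell_1$, so its mixture is at squared distance at most $3\delta D^2=3\varepsilon^2V$ from $\mathbb P_i$. The triangle inequality completes the proof. ∎

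It remains to find a violated column whenever $\langle a,b^*\rangle$ is noticeably larger than $v^*$. We will compare the packets we find with pieces of an optimal coupling, described as follows.

A *configuration* consists of an event $E$, a random point $Y$, and random pairs $(J_i,X_i)\in\mathcal J\times\mathbb R^d$. The points have finite second moments, and

$$
\Pr[E,\ J_i=j,\ X_i\in\cdot\,]\le p_{ij}\gamma_j\quad\text{for some }p_{ij}\in[0,1]\text{ with }\textstyle\sum_jp_{ij}\le2. \tag{7}
$$

Its cost, revenue and defect are

$$
\mathrm{cost}(E)=\mathbb E\Big[\mathbb 1_E\sum_i\lambda_i\omega_{J_i}\|Y-X_i\|^2\Big],\qquad
\mathrm{rev}(E)=\mathbb E\Big[\mathbb 1_E\sum_ia_{iJ_i}\Big],
$$

$$
\mathrm{def}(E)=\sum_{i,j}\lambda_i\Pr[E,J_i=j]\ \mathrm{KL}\big(\mathrm{law}(X_i\mid E,J_i=j)\,\|\,\gamma_j\big).
$$

A random variable $\varrho\ge0$ is a *radius* of the configuration if there is a random index $A\in[N]$ such that, on $E$, we have $\|Y-X_i\|\le\varrho$ and $\chi_{J_iA}(X_i)\le\varrho$ for all $i$. Replacing $E$ by a subevent gives another configuration.

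## 3 Pricing by candidate supports

At long distances we adapt the construction of Wang and Xie (2025). Averages are replaced by iterates of online gradient descent, whose analysis follows Zinkevich (2003) and Srebro et al. (2010).

Put $t=1+\lceil8\kappa/\varepsilon^3\rceil$ and $\varphi_j(\mu)=\omega_jW_2^2(\mu,\gamma_j)$. For each sequence $\mathbf j\in\mathcal J^t$, let

$$
\mu_1=\gamma_{j_1},\qquad \mu_r=\mathrm{Proj}_{\mathcal G}\Big(\mu_{r-1}-\frac{\varepsilon^2}{4\kappa}\nabla\varphi_{j_r}(\mu_{r-1})\Big)\quad(2\le r\le t).
$$

Let $S$ contain all these Gaussians, so that $|S|\le t(2N)^t$. A *candidate packet* chooses $\mu\in S$ and one slot $j_i$ for each $i$. It sets $\nu_{ij_i}=\mu$ and has cost $\sum_i\lambda_i\varphi_{j_i}(\mu)$. For fixed $\mu$, the slots can be optimized separately. A candidate packet of least reduced cost can therefore be found in polynomial time.

**Theorem 1.** *Let $\tau\ge0$. If every candidate packet has reduced cost at least $-\tau$, then every configuration satisfies*

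$$
\mathrm{rev}(E)\le(1+O(\varepsilon))\,\mathrm{cost}(E)+O(\varepsilon^{-2})\big(tL\Pr[E]+\sqrt{\Pr[E]}\big)+\tau .
$$

*Proof.* Let $v(\mathbf j)$ be the minimum of $\frac1t\sum_r\varphi_{j_r}$ over all probability measures. By Agueh and Carlier (2011, Theorem 6.1), the unique minimizer $\mu^*$ is a nondegenerate Gaussian. Its covariance $\Sigma$ is a convex combination of the matrices $(\Sigma^{1/2}\Sigma_{j_r}\Sigma^{1/2})^{1/2}$. Thus $\kappa^{-1/2}\Sigma^{1/2}\preceq\Sigma\preceq\Sigma^{1/2}$, and $\mu^*\in\mathcal G$.

By (5), $\|\nabla\varphi_j\|^2\le(8\kappa/\varepsilon)\varphi_j$ on $\mathcal G$, and $\|\mu_1-\mu^*\|^2\le4\varphi_{j_1}(\mu^*)$. Expanding $\|\mu_r-\mu^*\|^2$, using convexity and summing gives

$$
(1-\varepsilon)\sum_{r=2}^t\varphi_{j_r}(\mu_{r-1})\le\sum_{r=2}^t\varphi_{j_r}(\mu^*)+\frac{8\kappa}{\varepsilon^2}\varphi_{j_1}(\mu^*).
$$

Fix $J_1,\dots,J_k$, draw $I_1,\dots,I_t$ independently from $\lambda$, and set $j_r=J_{I_r}$. The iterate $\mu_{r-1}$ is independent of $I_r$. By symmetry, each $\varphi_{j_r}(\mu^*)$ has mean $\mathbb E_Iv(\mathbf j)$. Hence

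$$
\sum_ia_{iJ_i}-\tau\le\min_{\mu\in S}\sum_i\lambda_i\varphi_{J_i}(\mu)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E_I\,v(J_{I_1},\dots,J_{I_t}). \tag{8}
$$

Now fix $I_1,\dots,I_t$ and let $F=E\cap\{(J_{I_r})_r=\mathbf j\}$. Use $\mathrm{law}(Y\mid F)$ as a competitor in $v(\mathbf j)$. By (3),

$$
v(\mathbf j)\le\frac{1+\varepsilon}t\sum_r\omega_{j_r}\mathbb E\big[\|Y-X_{I_r}\|^2\mid F\big]+O(\varepsilon^{-2})\log\frac1{\Pr[F]} .
$$

Multiply by $\Pr[F]$ and sum over $\mathbf j$. The terms $\Pr[F]\log(1/\Pr[F])$ add up to at most

$$
\Pr[E]\log\frac{(2N)^t}{\Pr[E]}\le tL\Pr[E]+\sqrt{\Pr[E]}.
$$

Averaging over $I_1,\dots,I_t$ and applying (8) proves the theorem. ∎

## 4 Pricing at a single scale

Fix a scale $w\in[1,2\sqrt{tL}/\xi]$, prices $a$, and a tolerance $\tau\in(0,1]$. Assume that all $\lambda_i$ are positive and that $\|a\|_\infty$ and $1/\tau$ are polynomial. Set

$$
\theta=\frac{\eta_1\xi^3}{156\kappa^2\sqrt t},\qquad \eta=\frac{\theta w}{\sqrt L},\qquad \Lambda=\frac{4w^2}{\eta},\qquad M=\lceil e^{16\Lambda}\rceil .
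$$

These choices ensure that

$$
\eta\le\eta_1,\qquad 52\kappa^2\eta(\sqrt L+w)\le\xi^2w,\qquad \Lambda\ge\max\{w,\eta L/\eta_1\},\qquad \Lambda/\eta=4L/\theta^2. \tag{9}
$$

We also put $\tau'=\varepsilon^2\tau/N$ and $K=4kNMe^{3\Lambda}(1+\|a\|_\infty)/\tau'$. Both $M$ and $K$ are polynomial.

### 4.1 An entropic formulation on a random tree

Take the infinite $M$-regular tree, and call the two sides of its bipartition the $x$-vertices and the $y$-vertices. Mark the ends of a root edge with $(x,y)\sim\bar Q$. Proceeding outward, mark each further vertex independently, using the conditional law of $\bar Q$ given its parent's mark.

On a finite subtree, the joint density is the product of $\bar Q$ over the edges, divided by each vertex's marginal density raised to its degree minus one. Hence the law of the marks is invariant under all automorphisms that preserve the bipartition.

An *edge function* is a measurable rule that assigns a number to each edge of a marked tree and commutes with these automorphisms. Its expectation $\mathbb E$ is taken at the root edge. Let $\mathsf A$ average over the $M$ edges at the $x$-end of an edge, and let $\mathsf B$ average over those at its $y$-end. By invariance, $\mathsf A$ and $\mathsf B$ are conditional expectations.

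Let $\ell_j=Q_j/\bar Q$. This ratio depends only on $x$. Put $\mathbb E_jf=\mathbb E[\ell_jf]$. Under $\mathbb E_j$, the root edge has law $Q_j$, and $\mathsf A$ is still a conditional expectation. Define

$$
H_j(f\mid g)=\mathbb E_j\big[f\log(f/g)-f+g\big]\ge0,\qquad \mathrm{Ent}_j(f)=H_j(f\mid\mathbb E_jf)=\inf_{q>0}H_j(f\mid q).
$$

Consider nonnegative edge functions $f_{ij}$ and numbers $q_{ij}\in[\tau',2]$. Call $(f,q)$ *feasible* if

$$
g:=\sum_j\mathsf B(\ell_jf_{ij})\ \text{ does not depend on }i,\qquad\text{and}\qquad g\le K. \tag{10}
$$

With $c_1=2\eta(1+\varepsilon)$ and $c_2=2(1+1/\varepsilon)$, set

$$
c(f,q)=\sum_{i,j}\lambda_i\omega_j\big[c_1H_j(f_{ij}\mid q_{ij})+c_2H_j(\mathsf Af_{ij}\mid q_{ij})\big],\qquad
\Phi(f,q)=c(f,q)-\sum_{i,j}a_{ij}\mathbb E_jf_{ij}.
$$

**Lemma 4.** *For feasible $(f,q)$, the measures $\nu_{ij}=\mathbb E_j[f_{ij}\mathbb 1_{y\in\cdot}]$ and the number $c(f,q)$ form a packet. Its reduced cost is $\Phi(f,q)$.*

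*Proof.* By (10), $\sum_j\nu_{ij}=\mathbb E[g\mathbb 1_{y\in\cdot}]$ for every $i$.

Fix $i$ and $j$, and assume by homogeneity that $\mathbb E_jf_{ij}=1$. Let $\pi$ be the law of the root marks after reweighting by $\ell_jf_{ij}$. Data processing gives $\mathrm{KL}(\pi\|Q_j)\le\mathrm{Ent}_j(f_{ij})$ and $\mathrm{KL}(\pi_x\|\gamma_j^-)\le\mathrm{Ent}_j(\mathsf Af_{ij})$.

Put $\mu=\pi_x*\mathcal N(0,\eta I)$. Applying (2) conditionally on $x$ gives $W_2^2(\pi_y,\mu)\le2\eta\,\mathrm{KL}(\pi\|Q_j)$. Moreover, $W_2^2(\mu,\gamma_j)\le W_2^2(\pi_x,\gamma_j^-)\le2\,\mathrm{KL}(\pi_x\|\gamma_j^-)$. By the triangle inequality,

$$
W_2^2(\pi_y,\gamma_j)\le c_1\mathrm{Ent}_j(f_{ij})+c_2\mathrm{Ent}_j(\mathsf Af_{ij}).\qquad∎
$$

### 4.2 Representing a configuration on the tree

For positive edge functions $s=(s_{ij})$, write $\mathcal D(f,q;s)=\sum_{i,j}\lambda_iH_j(f_{ij}\mid q_{ij}s_{ij})$. For a configuration, we will bound reduced costs by

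$$
(1+O(\varepsilon))\,\mathrm{cost}(E)-\mathrm{rev}(E)+O(\varepsilon^{-2})\big(\mathrm{def}(E)+\xi^4w^2\Pr[E]+e^{-w}\big)+O(\tau). \tag{11}
$$

**Lemma 5.** *For every configuration of radius $w$, there is a feasible $(f^*,q^*)$ for which $\Phi(f^*,q^*)+\varepsilon\eta\,\mathcal D(f^*,q^*;1)$ is at most (11).*

*Proof.* **Step 1: from distance to entropy.** Put $X_i^-=\Psi_{J_i}(X_i)$ and $Y^-=\Psi_A(Y)$. By Lemma 1 and (9), on $E$ we have

$$
\|Y^--X_i^-\|\le\|Y-X_i\|+\xi^2w\le2w. \tag{12}
$$

Let $Y'$ be $Y^-$ plus independent $\mathcal N(0,\eta I)$ noise. Let $\phi_{ij}$ be the density of $\Pr[E,J_i=j,(X_i^-,Y')\in\cdot\,]$ with respect to $p_{ij}Q_j$, with $\phi_{ij}=0$ if $p_{ij}=0$. Dropping indices, write $\phi^x=\mathbb E_j[\phi\mid x]$ and $\phi^y=\mathbb E_j[\phi\mid y]$.

By (7), $\phi^x\le1$. Given $E$, $J_i=j$ and $X_i^-=x$, the law of $Y'$ is a mixture of the measures $\mathcal N(x+h,\eta I)$ with $\|h\|^2\le\eta\Lambda$. Relative to $\mathcal N(x,\eta I)$, each has divergence $\|h\|^2/(2\eta)$, and its density has fourth moment $e^{6\|h\|^2/\eta}$. Convexity and the chain rule give $\mathbb E_j\phi^4\le e^{6\Lambda}$ and

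$$
p_{ij}\mathrm{Ent}_j(\phi_{ij})\le p_{ij}\mathrm{Ent}_j(\phi^x_{ij})+\frac1{2\eta}\mathbb E\big[\mathbb 1_{E,\,J_i=j}\|Y^--X_i^-\|^2\big]. \tag{13}
$$

Since each $\Psi_j$ is a bijection, $\sum_{i,j}\lambda_ip_{ij}\mathrm{Ent}_j(\phi_{ij}^x)=\mathrm{def}(E)$.

**Step 2: correcting the sampling error.** Let $\ell_j^y=\gamma_j(y)/\bar Q(y)\le N$, so that $\ell_j=\Theta_j\ell_j^y$. Given $y$, the quantity $Z=\mathsf B(\Theta_j\phi)$ is an average of $M$ independent variables with mean $\phi^y$. Define

$$
\tilde\phi=\phi\min\{1,\phi^y/Z\}+(\phi^y-Z)_+/\Theta_j,
$$

where the first term is zero if $Z=0$. Then $\mathsf B(\Theta_j\tilde\phi)=\phi^y$ exactly. All norms below are taken under $\mathbb E_j$. Lemma 2, (9) and Hölder's inequality give

$$
\|\tilde\phi-\phi\|_1=\mathbb E\big[\ell_j^y|Z-\phi^y|\big]\le M^{-1/2}\big(\mathbb E_j[\Theta_j\phi^2]\big)^{1/2}\le M^{-1/2}e^{2\Lambda},
$$

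$$
\|\tilde\phi\|_2\le\|\phi\|_4\big(1+\|\Theta_j^{-1}\|_4\big)\le2e^{2\Lambda}.
$$

The neighbors of an $x$-vertex are also conditionally independent, so $\|\mathsf A\phi-\phi^x\|_1\le M^{-1/2}e^{2\Lambda}$.

**Step 3: truncation.** The function $g^*=\sum_jp_{ij}\ell_j^y\phi_{ij}^y$ is the density of $\Pr[E,Y'\in\cdot\,]$ with respect to the $y$-marginal of $\bar Q$. It therefore does not depend on $i$. Moreover, $\mathbb E(g^*)^2\le4Ne^{3\Lambda}$. Set

$$
f_{ij}^*=p_{ij}\tilde\phi_{ij}\mathbb 1_{g^*\le K},\qquad q^*_{ij}=\mathbb E_jf^*_{ij}+\tau' .
$$

This pair is feasible. Before truncation, the slot masses are exactly $\Pr[E,J_i=j]$. Truncation removes mass at most $4Ne^{3\Lambda}/K\le1/M$ from each row. By the choice of $K$, we have $\sum_{i,j}a_{ij}\mathbb E_jf^*_{ij}\ge\mathrm{rev}(E)-\tau'$.

**Step 4: continuity of entropy.** Since $\int_0^r(1+\log u)^2du\le(1+r)^2$, Cauchy–Schwarz gives $|r\log r-s\log s|\le|r-s|^{1/2}(1+r+s)$. Consequently

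$$
|\mathrm{Ent}_j(f)-\mathrm{Ent}_j(f')|\le2\|f-f'\|_1^{1/2}\big(1+\|f\|_2+\|f'\|_2\big).
$$

Apply this to the pairs $(f^*_{ij}/p_{ij},\phi_{ij})$ and $(\mathsf Af^*_{ij}/p_{ij},\phi_{ij}^x)$. By Steps 2 and 3, their $L_1$ distances, summed over $j$ with weights $p_{ij}$, are $O(M^{-1/2}e^{2\Lambda})$. Cauchy–Schwarz over $j$ shows that, for each $i$,

$$
\sum_j\big|\mathrm{Ent}_j(f_{ij}^*)-p_{ij}\mathrm{Ent}_j(\phi_{ij})\big|+\sum_j\big|\mathrm{Ent}_j(\mathsf Af_{ij}^*)-p_{ij}\mathrm{Ent}_j(\phi^x_{ij})\big|=O(M^{-1/4}e^{3\Lambda})=O(e^{-\Lambda}).
$$

Finally, $H_j(f\mid\mathbb E_jf+\tau')\le\mathrm{Ent}_j(f)+\tau'$. Together with (13), these estimates bound $\Phi+\varepsilon\eta\mathcal D$ by

$$
(1+2\varepsilon)\,\mathbb E\Big[\mathbb 1_E\sum_i\lambda_i\omega_{J_i}\|Y^--X_i^-\|^2\Big]-\mathrm{rev}(E)+O(\varepsilon^{-2})\big(\mathrm{def}(E)+e^{-\Lambda}+N\tau'\big).
$$

Substituting (12) gives (11). ∎

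### 4.3 Local mirror descent

Put $\Gamma=(1+1/\varepsilon)(c_1+c_2)=O(\varepsilon^{-2})$ and $T=\lceil\Gamma/(\varepsilon\eta)\rceil$. Given positive edge functions $s$, define

$$
u_{ij}=s_{ij}^{\,1-\omega_jc_1/\Gamma}(\mathsf As_{ij})^{-\omega_jc_2/\Gamma}e^{a_{ij}/(\lambda_i\Gamma)},\qquad
\beta_{ij}=\mathbb E_js_{ij}+\frac{\omega_j(c_1+c_2)}\Gamma(1-\mathbb E_js_{ij}).
$$

For $q'$ in the box $\mathcal Q=[\tau',2]^{[k]\times\mathcal J}$, put

$$
U_i=\sum_jq'_{ij}\mathsf B(\ell_ju_{ij}),\qquad g'=\min\Big\{K,\prod_iU_i^{\lambda_i}\Big\},\qquad s'_{ij}=\frac{u_{ij}g'}{U_i},\qquad f'_{ij}=q'_{ij}s'_{ij}. \tag{14}
$$

The pair $(f',q')$ is feasible, with common function $g'$ in (10). Let $h_{ij}(q')=\lambda_i(\beta_{ij}-\mathbb E_js'_{ij})$.

> **Algorithm 1: Tree pricing at scale $w$**
>
> 1. **Input:** the components, weights $\lambda$, prices $a$, scale $w$ and tolerance $\tau$. Set $s_{ij}\equiv1$.
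> 2. Find $q'\in\mathcal Q$ such that $\langle h(q'),q'-q\rangle\le\tau'$ for all $q\in\mathcal Q$.
> 3. Record the packet of $(f',q')$ and replace $s$ by $s'$. Repeat Steps 2 and 3 for $T$ rounds in total.
> 4. **Output:** the $T$ packets, represented by the successive vectors $q'$.

**Theorem 2.** *Algorithm 1 can be implemented in polynomial time with any inverse-polynomial failure probability. On success, for every configuration of radius $w$, some returned packet has reduced cost at most (11). The masses and costs of the packets can be estimated to any inverse-polynomial accuracy within the same bounds.*

*Proof.* **Convergence.** Define

$$
G_s(f,q)=\Phi(f,q)+\Gamma\mathcal D(f,q;s)-\sum_{i,j}\lambda_i\omega_j\big[c_1H_j(f_{ij}\mid q_{ij}s_{ij})+c_2H_j(\mathsf Af_{ij}\mid q_{ij}\mathsf As_{ij})\big].
$$

Averaging by $\mathsf A$ does not increase $H_j$, so

$$
\Phi\le G_s\le\Phi+\Gamma\mathcal D(\,\cdot\,;s). \tag{15}
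$$

For feasible $(f,q)$ with common function $g$, expanding the definitions and then using (14) gives

$$
\begin{aligned}
G_s(f,q)/\Gamma&=\sum_{i,j}\lambda_i\Big(\mathbb E_j\Big[f_{ij}\log\frac{f_{ij}}{q_{ij}u_{ij}}-f_{ij}\Big]+\beta_{ij}q_{ij}\Big)\\
&=\mathcal D(f,q;s')+\mathbb E\Big[g\log\frac{g'}{\prod_iU_i^{\lambda_i}}\Big]+\langle h(q'),q\rangle .
\end{aligned}
$$

All terms are finite: $\ell_jf_{ij}\le MK$, the function $\log\ell_j$ is integrable, and $\log s_{ij}$ is integrable by induction.

The last logarithm is nonpositive. It vanishes unless $g'=K$, in which case $g\le g'$. The middle term is therefore minimized at $g=g'$. Since $\mathcal D(f',q';s')=0$, we obtain

$$
G_s(f,q)\ge G_s(f',q')+\Gamma\mathcal D(f,q;s')+\Gamma\langle h(q'),q-q'\rangle . \tag{16}
$$

Apply (15) and (16) to the pair from Lemma 5. Every round satisfies

$$
\Phi(f',q')\le\Phi(f^*,q^*)+\Gamma\big[\mathcal D(f^*,q^*;s)-\mathcal D(f^*,q^*;s')\big]+\Gamma\tau' .
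$$

Average over the $T$ rounds. The differences telescope, and $\Gamma/T\le\varepsilon\eta$, so Lemma 5 gives the claimed bound.

**Evaluation.** Each round applies $\mathsf A$ and $\mathsf B$ once. Given the stored vectors $q'$, the root values of all iterates therefore depend only on marks within distance $O(T)$. We can sample these marks exactly, because the conditional laws of $\bar Q$ are explicit Gaussian mixtures. We then evaluate (14) round by round, for all $i$ and $j$ together. By (9), the number of vertices involved is

$$
M^{O(T)}=\exp\big(O(\varepsilon^{-3}\Lambda/\eta)\big)=\exp\big(O(\varepsilon^{-3}\theta^{-2}L)\big)=N^{\mathrm{poly}(\kappa/\varepsilon)} .
$$

We have $\ell_jf'_{ij}\le MK$. Also, $|\log\ell_j|\le\max_l|\log(\gamma_l^-/\gamma_j^-)|$, which has a polynomial second moment. Thus the masses, the costs and $h(q')$ are expectations of variables with polynomial variance, and independent trees provide the required estimates.

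**Step 2 of the algorithm.** Put $\psi(q')=G_s(f',q')/\Gamma$. By (16), $\psi$ is convex with subgradient $h(q')$. We have $\mathbb E_js'_{ij}\le K/\tau'$. Multiplying the entries of $q'$ by factors in $[e^{-\delta},e^\delta]$ changes $s'$ by a factor of at most $e^{2\delta}$.

Hence $h$ is the gradient of $\psi$, and its size and Lipschitz constant on $\mathcal Q$ are polynomial. Projected gradient descent with estimated gradients minimizes $\psi$ to any inverse-polynomial accuracy in polynomial time. A sufficiently accurate minimizer meets the condition in Step 2, since otherwise a short step toward a violating $q$ would decrease $\psi$ by a fixed inverse-polynomial amount. ∎

## 5 Approximation algorithm for the barycenter problem

### 5.1 Combining the scales

Let $w_r=2^r/\xi$ for $0\le r\le r_1$, where $r_1$ is the first index with $w_r^2\ge tL/\xi$. These scales lie in the range of Section 4. Set $\tau=\xi/(r_1+2)$.

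Let $\mathrm{Price}(\lambda,a)$ return the best candidate packet together with the output of Algorithm 1 at every scale $w_r$. In this subsection we assume that all its randomized steps succeed.

**Lemma 6.** *If all packets from $\mathrm{Price}(\lambda,a)$ have reduced cost at least $-\tau$, then every configuration with radius $\varrho$ satisfies*

$$
\mathrm{rev}(E)\le(1+O(\varepsilon))\,\mathrm{cost}(E)+O(\varepsilon^{-2})\,\mathrm{def}(E)+O(\varepsilon^7)(1+\mathbb E\varrho^2).
$$

*Proof.* Let $Z$ be the least $r\le r_1$ with $\varrho\le w_r$, and let $Z=r_1+1$ if there is none. Put $E_r=E\cap\{Z=r\}$. Apply Theorem 2 to $E_0,\dots,E_{r_1}$ and Theorem 1 to $E_{r_1+1}$. Cost and revenue add over these events, so it remains to sum the errors.

For $r\ge1$, Markov's inequality gives $\Pr[Z\ge r]\le4^{1-r}\xi^2\mathbb E\varrho^2$. Since $p\log(1/p)\le\min\{\sqrt p,\sqrt{1-p}\}$, the Shannon entropy of $Z$ is at most $3\xi(\mathbb E\varrho^2)^{1/2}$. The chain rule for relative entropy then gives

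$$
\sum_r\mathrm{def}(E_r)\le\mathrm{def}(E)+3\xi(\mathbb E\varrho^2)^{1/2}.
$$

The other terms satisfy

$$
\sum_{r\le r_1}\xi^4w_r^2\Pr[E_r]\le\xi^2+4\xi^4\mathbb E\varrho^2,\qquad \sum_re^{-w_r}\le2\xi,
$$

$$
tL\Pr[E_{r_1+1}]\le\xi\,\mathbb E\varrho^2,\qquad \sqrt{\Pr[E_{r_1+1}]}\le\xi(\mathbb E\varrho^2)^{1/2}.
$$

The tolerances contribute $O(\xi)$. The lemma follows from $\xi=\varepsilon^9$. ∎

Lemma 6 requires one radius for all $k$ inputs. In an optimal coupling, the largest of the $k$ distances may be far above their average. Transfer columns remove this difficulty.

Given $a$, form barycentric columns from $\mathrm{Price}(\lambda,a)$. For each $i$, also form transfer columns from $\mathrm{Price}((\frac12,\frac12),a^{(i)})$, where both slots of component $j$ receive the prices

$$
a^{(i)}_{1j}=-\frac{a_{ij^{\mathrm r}}}{4(1+\varepsilon)\lambda_i},\qquad a^{(i)}_{2j}=\frac{a_{ij}}{4(1+\varepsilon)\lambda_i}.
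$$

The reduced cost of such a column is $4(1+\varepsilon)\lambda_i$ times that of its packet. Let $\mathcal C(a)$ be the list of all these columns, and put $\tau_1=\tau\min_i\lambda_i$.

**Theorem 3.** *If every column in $\mathcal C(a)$ has reduced cost at least $-\tau_1$, then $\langle a,b^*\rangle\le v^*+O(\varepsilon)(1+v^*)$.*

*Proof.* Couple $Y$ with labelled samples $(J_i,X_i)$ from the $\mathbb P_i$ so that $\sum_i\lambda_i\mathbb E\|Y-X_i\|^2=v^*$. Draw $I\sim\lambda$ independently and put $(A,X_0)=(J_I,X_I)$. This is also a labelled sample, and $\mathbb E\|Y-X_0\|^2=v^*$. Define

$$
\varrho=\frac{\|Y-X_0\|}{\varepsilon}+\frac1{\varepsilon^3},\qquad \varrho_i=\|Y-X_i\|+\chi_{J_iA}(X_i),\qquad F_i=\{\varrho_i>\varrho\}.
$$

By Lemma 1 and Markov's inequality,

$$
\sum_i\lambda_i\mathbb E\varrho_i^2=O(1+v^*),\qquad \sum_i\lambda_i\sqrt{\Pr[F_i]}=O(\varepsilon^3)(1+v^*). \tag{17}
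$$

On $F_i$ we have $\|Y-X_0\|\le\varepsilon\varrho_i$.

We also need a bound on defects. If a labelled sample $(J,X)$ is restricted to an event $F$, it contributes at most

$$
\sum_j\Pr[F,J=j]\log\frac{\Pr[J=j]}{\Pr[F,J=j]}\le\Pr[F]\log\frac1{\Pr[F]},
$$

by the log-sum inequality. For $F=F_i$ or its complement, this is at most $\sqrt{\Pr[F_i]}$.

**Barycentric part.** Let $E$ be the whole space. Put $(J_i',X_i')=(A^{\mathrm r},X_0)$ on $F_i$, and $(J_i',X_i')=(J_i,X_i)$ elsewhere. Condition (7) holds with the law of $J_i$ on direct slots and the law of $A$ on relay slots.

Since $\chi_{AA}=0$, this configuration has radius $\varrho$, and $\mathbb E\varrho^2=O(\varepsilon^{-6})(1+v^*)$. Its defect is at most $2\sum_i\lambda_i\sqrt{\Pr[F_i]}$. On $F_i$, the relay cost $(1+1/\varepsilon)\|Y-X_0\|^2$ is at most $2\varepsilon\varrho_i^2$. Lemma 6 and (17) give

$$
\mathbb E\sum_ia_{iJ_i'}\le\sum_i\lambda_i\mathbb E\big[\mathbb 1_{F_i^c}\|Y-X_i\|^2\big]+O(\varepsilon)(1+v^*). \tag{18}
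$$

**Transfer part.** For each $i$, consider the two-row configuration on $F_i$ with pairs $(A,X_0)$ and $(J_i,X_i)$ in direct slots, and with center $(X_0+X_i)/2$. It has radius $\varrho_i$ and defect at most $\sqrt{\Pr[F_i]}$. Its cost is

$$
\tfrac14\mathbb E\big[\mathbb 1_{F_i}\|X_0-X_i\|^2\big]\le\tfrac14\mathbb E\big[\mathbb 1_{F_i}\big(\|Y-X_i\|^2+3\varepsilon\varrho_i^2\big)\big].
$$

Apply Lemma 6 with prices $a^{(i)}$, multiply by $4(1+\varepsilon)\lambda_i$, and sum over $i$. By (17),

$$
\sum_i\mathbb E\big[\mathbb 1_{F_i}(a_{iJ_i}-a_{iA^{\mathrm r}})\big]\le\sum_i\lambda_i\mathbb E\big[\mathbb 1_{F_i}\|Y-X_i\|^2\big]+O(\varepsilon)(1+v^*). \tag{19}
$$

The left sides of (18) and (19) add up to $\sum_i\mathbb Ea_{iJ_i}=\langle a,b^*\rangle$. ∎

### 5.2 Column generation and the approximation guarantee

First replace $\lambda_i$ by $(1-\delta)\lambda_i+\delta/k$, where $\delta=\varepsilon/D^2$. The new objective is at least $1-\delta$ times the old one. The optimum increases by at most $4\varepsilon$, because an optimal barycenter is within distance $2D$ of every input. We may therefore assume that $1/\tau_1$ is polynomial.

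For each column $(b,c)$, we compute rational estimates $(\hat b,\hat c)$ satisfying

$$
c+B\|\hat b-b\|_1\le\hat c\le c+\tau_1/4 . \tag{20}
$$

For $\|a\|_\infty\le B$, the estimated reduced cost then exceeds the true one by an amount in $[0,\tau_1/2]$. Let $G$ be a polynomial bound on $\|\hat b\|_2$, which exists by (10).

> **Algorithm 2: Barycenters of Gaussian mixtures**
>
> 1. **Input:** the mixtures $\mathbb P_i$, weights $\lambda$ and accuracy $\alpha$.
> 2. For each $V\in\varepsilon\mathbb Z\cap[0,3D^2]$, choose $a\in\mathcal A_V=\{a:\|a\|_\infty\le B,\ \langle a,b^*\rangle\ge V\}$. Repeat Step 3 at most $1+\lceil32kNB^2G^2/\tau_1^2\rceil$ times.
> 3. Compute $\mathcal C(a)$. If no estimated reduced cost is below $-\tau_1/2$, move to the next $V$. Otherwise record one such column and replace $a$ by the projection of $a-\tau_1\hat b/(2G^2)$ onto $\mathcal A_V$.
> 4. Solve (MP) over all recorded estimates. Let $z$ be its solution and $\hat v$ its value.
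> 5. **Output:** $\hat v$ and the normalized measure $\hat{\mathbb P}$ of Lemma 3, with $V=\hat v$.

**Theorem 4.** *Let $\mathbb P_1,\dots,\mathbb P_k$ be mixtures of at most $n$ Gaussians satisfying (1), and let $\alpha\in(0,1]$. Algorithm 2 uses $(nk)^{\mathrm{poly}(\kappa/\alpha)}\mathrm{poly}(d,R/\sigma)$ operations. With probability at least $0.99$, its output satisfies*

$$
|\hat v-v^*|\le\alpha(v^*+\sigma^2),\qquad \sum_i\lambda_iW_2^2(\hat{\mathbb P},\mathbb P_i)\le(1+\alpha)v^*+\alpha\sigma^2,
$$

*and a sample from $\hat{\mathbb P}$ can be drawn within the same bound in expectation.*

*Proof.* There are polynomially many calls to polynomial-time routines. By a union bound, we may assume that all of them succeed.

Let $V$ be the least grid value above the bound in Theorem 3. For small $\varepsilon$, we have $V\le3D^2$. By that theorem and (20), Step 3 always finds a column for this $V$.

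Suppose that some $a^\circ\in\mathcal A_V$ satisfies all recorded dual constraints. In each round, $\langle a-a^\circ,\hat b\rangle>\tau_1/2$, so $\|a-a^\circ\|_2^2$ decreases by at least $\tau_1^2/(4G^2)$. It is initially at most $8kNB^2$, which contradicts the number of rounds. By duality,

$$
\hat v<V\le v^*+O(\varepsilon)(1+v^*).
$$

By (20), $z$ has value at most $\hat v$ for the true columns. Lemma 3 gives

$$
v^*\le\sum_i\lambda_iW_2^2(\hat{\mathbb P},\mathbb P_i)\le(1+O(\varepsilon))\hat v.
$$

Both accuracy claims follow after undoing the rescaling.

Every recorded barycentric column has true reduced cost below $-\tau_1/2$, so its measure has mass at least $\tau_1/(2kB)$. The total mass in Lemma 3 is close to one, so the coefficients $z_h$ of these columns have polynomial sum.

To sample, give each tree packet weight $z_hK_h$, where $K_h$ is its bound in (10), and give each Gaussian term its mass as weight. Select a term proportionally to these weights. For a Gaussian term, return a sample from it. For a tree packet, draw a fresh marked neighborhood and return the root mark $y$ with probability $g/K_h$; otherwise restart. The result has law $\hat{\mathbb P}$, and the expected number of trials is polynomial. ∎

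**Corollary 1.** *For two mixtures $\mathbb P,\mathbb Q$ of at most $n$ Gaussians satisfying (1), one can estimate $W_2^2(\mathbb P,\mathbb Q)$ within $\alpha(W_2^2(\mathbb P,\mathbb Q)+\sigma^2)$, with probability at least $0.99$, in $(2n)^{\mathrm{poly}(\kappa/\alpha)}\mathrm{poly}(d,R/\sigma)$ operations.*

*Proof.* With equal weights, $v^*=W_2^2(\mathbb P,\mathbb Q)/4$. Apply Theorem 4 with accuracy $\alpha/4$. ∎

*Remark.* If $v^*\ge\sigma^2$, Theorem 4 gives a purely multiplicative factor $1+2\alpha$. For general $k$, bit complexity polynomial in all parameters including $1/\alpha$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $\kappa=1$. Indeed, replacing atoms by Gaussians of covariance $\sigma^2I$ changes $\sqrt{v^*}$ by at most $\sigma\sqrt d$. The additive hardness result of Altschuler and Boix-Adserà (2022) therefore carries over with inverse-polynomial $\sigma$.

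## 6 Conclusion and future work

For fixed accuracy and condition number, barycenters of Gaussian mixtures under the true Wasserstein distance can be approximated within $\alpha(v^*+\sigma^2)$ in time polynomial in $n$, $k$, $d$ and $R/\sigma$. Candidate supports handle long transport distances, and local entropic optimization handles overlapping components.

The exponent is large, and we make no claim of practical efficiency. It remains open whether the additive term can be removed, whether $\kappa$ can be taken out of the exponent, and whether the dependence on $R/\sigma$ can be made logarithmic.
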